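\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\So}{\mathsf{S}}

\title{When Frequent Ratio Type Periodic Evaluation Induces the Growth-Optimal Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fund manager with wealth process $X$ receives the utility of $X_{T_i}/X_{T_{i-1}}^{\gamma}$ at the dates $T_i=i\tau$. We allow any market and trading constraints that admit a growth-optimal (num\'eraire) portfolio satisfying moment bounds. The utility is nondecreasing, obeys power growth bounds with exponent below one at infinity, and has a positive derivative at $1$. It may be non-concave and discontinuous. We prove that, as $\tau\to0$, the nearly optimal wealth processes of all such managers in all such markets converge on bounded time intervals to the growth-optimal one if and only if $\gamma\to1$ and $\tau=O((1-\gamma)^2)$. In It\^o markets with convex constraints and bounded interest rate and Sharpe ratio, we find the first-order correction to the portfolio for utilities twice differentiable at $1$. In the same markets, under global regularity conditions that allow non-concavity, every optimal strategy loses at most $O(\tau)$ of the almost sure long-run growth rate when $1-\gamma$ is proportional to $\sqrt\tau$. For power utility in the Black--Scholes model without short sales, the loss is asymptotically smallest when $1-\gamma\sim\sqrt{\delta\tau}$, where $\delta$ is the discount rate. This also determines the best period length under a small evaluation cost.
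\end{abstract}

\section{Introduction}

In the portfolio theory of \cite{Mer69}, the utility function determines how much risk an investor takes. When investment is delegated, the relevant utility is the manager's. The owner of the fund rarely knows it, and options, bonuses and reference points can make it far from concave; see \cite{Car00}. An owner who cares about long-run growth would like the manager to hold the growth-optimal portfolio of \cite{Kel56} and \cite{Bre61}, but may know too little about the market to prescribe it.

\cite{TZ23} introduced an infinite horizon model in which performance is evaluated periodically, and showed that the resulting incentives can ruin the fund. Their model has been extended to present bias by \cite{HT24}, to liquidation and stochastic benchmarks by \cite{QYZ26}, and to rebalancing costs by \cite{BSY26}. \cite{WYY23} proposed the ratio type criterion
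\[
\sum_{i\geq1}e^{-\delta T_i}\,\E\Big[U\big(X_{T_i}/X_{T_{i-1}}^{\gamma}\big)\Big],\qquad T_i=i\tau,\quad \gamma\in(0,1].
\]
They solved it for power and logarithmic utilities in the Black--Scholes model without short sales, and later in stochastic factor models \citep{WYY24a,WYY24b}. These solutions use the scaling of the utility to reduce the problem to a fixed point. They raise a broader question: what does the evaluation rule itself do to the portfolio, and how should $\gamma$ and $\tau$ be chosen? The choice of $\tau$ under an evaluation cost is explicitly left open in \cite{WYY23}.

The present paper shows that a suitable ratio type rule asymptotically removes the manager's preferences from the portfolio. Consider all markets with a num\'eraire portfolio satisfying moment bounds, and all nondecreasing utilities that satisfy growth bounds and have a positive derivative at $1$. As $\tau\to0$, nearly optimal wealth converges on bounded time intervals to the growth-optimal wealth, for all these markets and utilities, if and only if
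\[
\gamma\to1\qquad\text{and}\qquad \tau=O\big((1-\gamma)^2\big);
\]
see Theorem \ref{thm:universal}. The rule $\gamma=1-\sqrt\tau$, for instance, uses no information about the market, the utility or the discount rate.

For smooth utilities, in It\^o markets with convex constraints and bounded interest rate and Sharpe ratio, we measure the remaining distortion. Theorem \ref{thm:expansion} gives the first-order correction to the portfolio, including its hedging demand. Theorem \ref{thm:longrun} shows, under global regularity conditions and with $1-\gamma$ proportional to $\sqrt\tau$, that optimal strategies lose $O(\tau)$ of the almost sure long-run growth rate. For power utility in the model of \cite{WYY23}, Proposition \ref{prop:power} shows that $\gamma\approx1-\sqrt{\delta\tau}$ is asymptotically best for growth, and finds the best $\tau$ when evaluation has a small cost.

The following heuristic explains the results. Put $\eps=1-\gamma$. The log return of one period enters the current evaluation with weight $1$, and about $1/(\delta\tau)$ later evaluations with weight $\eps$. Its mean is rewarded according to the sum of these weights, roughly $\eps/(\delta\tau)$. The curvature of $U$ acts on its variance according to the sum of their squares, $1+\eps^2/(\delta\tau)$. The influence of preferences is therefore measured by the quotient $\eps+\delta\tau/\eps$.

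This heuristic assumes that returns are small. A manager with a non-concave utility can, however, place an arbitrarily large bet within one period, and may have little to lose once the fund is depleted. Our main tool is a pathwise inequality (Lemma \ref{lem:main}) that charges all such bets to the expected loss in the $\eps$-th power of relative wealth. It needs no concavity, duality or Markov structure.

Several ingredients have precedents. That expected utility is nearly linear for small stakes goes back to \cite{Pra64}, and was used for elicitation by \cite{Sav71}. The closest results on delegation are those of \cite{GO16} and \cite{GMX17}, where high-water marks and power-shaped compensation, respectively, move an isoelastic manager's effective risk aversion toward one over long horizons; see also \cite{PW09}. We use the supermartingale characterization of the num\'eraire portfolio \citep{KK07}. Deducing convergence of wealth from that of such supermartingales is in the spirit of \cite{Kar10}, and expanding utility around an optimal wealth process is in the spirit of \cite{KS06}.

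Section \ref{sec:model} sets up the model. Section \ref{sec:general} treats general utilities. Section \ref{sec:smooth} treats smooth utilities and the choice of $\gamma$ and $\tau$. The proofs are in Section \ref{sec:proofs}.

\section{Market Model and Problem Formulation}\label{sec:model}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\geq0},\PP)$ satisfying the usual conditions. A \emph{market} is a set $\mathcal X$ of strictly positive adapted c\`adl\`ag processes with a common initial value $x>0$. Its elements are the wealth processes that the manager can generate under the trading constraints.

\begin{Assumption}\label{ass:market}
There is $\hat X\in\mathcal X$ such that $X/\hat X$ is a supermartingale for every $X\in\mathcal X$. Moreover, $\E[\cosh(b_0\log\hat X_t)]\leq Ce^{Ct}$ for some $b_0,C>0$ and all $t\geq0$, and for every $b>0$,
\[
\limsup_{h\downarrow0}\ \sup_{t\geq0}\ \frac1h\,\E\big[\cosh\big(b\log(\hat X_{t+h}/\hat X_t)\big)-1\big]<\infty .
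\]
\end{Assumption}

The process $\hat X$ is the num\'eraire, or growth-optimal, portfolio. The moment bounds concern $\hat X$ only. They hold, for example, if $\log\hat X$ has bounded drift, volatility, jump sizes and jump intensity.

Two special cases will be used. In an \emph{It\^o market}, $W$ is an $n$-dimensional $(\F_t)$-Brownian motion, which need not generate the filtration. The interest rate $r_t$ and the Sharpe ratio $\xi_t\in\mathbb R^n$ are bounded and predictable. The volatility matrix $\sigma_t$ is predictable and invertible, and portfolio proportions lie in a closed convex set $K\ni0$. We describe a strategy by its exposure $v_t\in\sigma_t^{\mathsf T}K$, a predictable and locally square-integrable process, so that
\[
d\log X_t=g_t(v_t)\,dt+v_t\cdot dW_t,\qquad g_t(v):=r_t+v\cdot\xi_t-\tfrac12|v|^2 .
\]
Let $\Pi_t$ be the Euclidean projection onto $\sigma_t^{\mathsf T}K$, and put $\hat v_t=\Pi_t(\xi_t)$ and $\hat g_t=g_t(\hat v_t)$. Then $\hat v$ is bounded and
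\begin{equation}\label{strong}
\hat g_t-g_t(v)\geq\tfrac12|v-\hat v_t|^2,\qquad v\in\sigma_t^{\mathsf T}K .
\end{equation}
Hence the wealth process of $\hat v$ satisfies Assumption \ref{ass:market}. This class contains the market models of \cite{WYY24a,WYY24b}.

The \emph{Black--Scholes market} is the model of \cite{WYY23}: the coefficients are constant, $r\geq0$, $K=[0,\infty)^n$, and $W$ generates the filtration. In this market we always assume $\hat v\neq0$. Since $K$ is a cone, $\hat v\cdot(\xi-\hat v)=0$.

Fix a discount rate $\delta>0$. An \emph{evaluation rule} is a pair $(\gamma,\tau)\in(0,1]\times(0,\infty)$. With $T_i=i\tau$, the manager's problem is
\begin{equation}\label{problem}
V:=\sup_{X\in\mathcal X}J(X),\qquad J(X):=\E\bigg[\sum_{i=1}^\infty e^{-\delta T_i}U\bigg(\frac{X_{T_i}}{X_{T_{i-1}}^{\gamma}}\bigg)\bigg].
\end{equation}
We set $J(X)=-\infty$ if the sum of the negative parts is not integrable. A maximizer need not exist, so we call $X$ \emph{$\eta$-optimal} if $V$ is finite and $J(X)\geq V-\eta$. Throughout,
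\begin{equation}\label{params}
\eps:=1-\gamma,\qquad s:=\sqrt{\eps^2+\delta\tau},\qquad \rho:=\frac{s^2}{\eps}=\eps+\frac{\delta\tau}{\eps}\in(0,\infty].
\end{equation}
Note that $\eps\leq s\leq\rho$.

\section{Periodic Evaluation under General Utility}\label{sec:general}

We impose only monotonicity, growth bounds and a condition at one point.

\begin{Assumption}\label{ass:utility}
The function $U:(0,\infty)\to\mathbb R$ is nondecreasing, and there are $a\in(0,1)$ and $b,C>0$ such that $-C(1+y^{-b})\leq U(y)\leq C(1+y^a)$ for all $y>0$.
\end{Assumption}

Let $\UU_1$ be the class of such functions that are differentiable at $1$ with $U'(1)>0$. For $p\in(1,2]$, let $\UU_p$ consist of those $U\in\UU_1$ with
\[
U(y)=U(1)+U'(1)(y-1)+O(|y-1|^p),\qquad y\to1 .
\]
For $U\in\UU_1$ define
\begin{equation}\label{normal}
u(z):=\frac{U(e^z)-U(1)}{U'(1)},\qquad f(z):=u(z)-z,\qquad \omega(s):=\sup_{|z|\leq1}\frac{|f(z)|}{1+z^2/s^2}.
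\end{equation}
Thus $\omega(s)$ measures how far $U$ is from the logarithm at scale $s$.

\subsection{Main Results}

The first result bounds the distance from the growth-optimal portfolio under a given rule.

\begin{thm}\label{thm:bound}
Let Assumption \ref{ass:market} hold, let $U\in\UU_1$, and put $\Lambda:=\rho+\omega(s)/\eps$. There are $c_0,C>0$, independent of $\gamma$ and $\tau$, with the following property. If $\Lambda\leq c_0$, then $V$ is finite, and for every $\eta\geq0$ every $\eta$-optimal $X$ satisfies
\[
\PP\Big(\sup_{t\leq T}\Big|\sqrt{X_t/\hat X_t}-1\Big|>\lambda\Big)\leq\frac{Ce^{\delta T}}{\lambda^2}\Big(\Lambda+\frac{\eta\tau}{\eps}\Big),\qquad T,\lambda>0 .
\]
\end{thm}

Now consider rules $(\gamma_k,\tau_k)$ with $\tau_k\to0$. We call the sequence \emph{universal} for a class of utilities if the following holds for every market satisfying Assumption \ref{ass:market}, every $\delta>0$, every $U$ in the class and every $\eta\geq0$. Whenever $X^k$ is $\eta$-optimal under the $k$-th rule for all large $k$,
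\begin{equation}\label{ucp}
\sup_{t\leq T}\big|X^k_t/\hat X_t-1\big|\longrightarrow0\quad\text{in probability, for every }T>0 .
\end{equation}

\begin{thm}[Universality]\label{thm:universal}
Let $\tau_k\to0$.
\begin{itemize}
\item[(i)] The sequence is universal for $\UU_1$ if and only if $\gamma_k\to1$ and $\tau_k=O((1-\gamma_k)^2)$.
\item[(ii)] For $p\in(1,2]$, it is universal for $\UU_p$ if and only if $\gamma_k\to1$ and $\tau_k^{p/2}=o(1-\gamma_k)$.
\item[(iii)] Fix $\delta>0$ and a Black--Scholes market with $x=1$. If the condition in (i) or (ii) fails, the corresponding class contains a concave $C^1$ utility for which no sequence of $1$-optimal processes satisfies \eqref{ucp}. There is also a concave utility satisfying Assumption \ref{ass:utility}, smooth except for a kink at $1$, for which this happens under every sequence of rules with $\tau_k\to0$.
\end{itemize}
\end{thm}

The point $1$ is special only because it is the level around which the performance ratio fluctuates. Paying the manager a fixed multiple of the ratio moves this level, and a monotone function is differentiable almost everywhere. Part (i) therefore has the following immediate consequence.

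\begin{corollary}\label{cor:ae}
Let $U$ satisfy Assumption \ref{ass:utility}, with $U'>0$ almost everywhere. Let $\tau_k\to0$ and $\gamma_k=1-\sqrt{\tau_k}$. For Lebesgue almost every $c>0$, in every market satisfying Assumption \ref{ass:market} and for every $\eta\geq0$, the $\eta$-optimal processes for the utility $U(c\,\cdot)$ satisfy \eqref{ucp}.
\end{corollary}

\subsection{Examples and Financial Implications}

The class $\UU_2$ contains the piecewise power S-shaped utility with exponent in $(0,1)$ and any reference point other than $1$. It also contains a power utility of a pay package that adds to the ratio a call option and a lump-sum bonus, with thresholds other than $1$. For these managers, \eqref{ucp} holds as soon as $\tau\ll1-\gamma\ll1$, with no leverage limit. In an It\^o market the portfolios converge as well: $\int_0^T|v^k_t-\hat v_t|^2dt\to0$ in probability, by \eqref{Gbound} and \eqref{stopped} below.

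Both ends of this window matter. If $\gamma$ stays away from $1$, the past affects the ratio enough for the curvature of $U$ to be felt. If $\gamma=1$, a manager with power utility holds her own constrained Merton portfolio at every frequency \citep[Corollary 3.1]{WYY23}, although the ratio is then also close to $1$. Small stakes alone therefore do not produce \eqref{ucp}.

\section{Periodic Evaluation under Smooth Utility}\label{sec:smooth}

In this section the market is an It\^o market. The utility is still allowed to be non-concave.

\subsection{Main Results}

Let $\Xi:=\int_0^\infty e^{-\delta t}\hat g_t\,dt$. Define the predictable process $\chi$ by the Kunita--Watanabe decomposition
\[
\E[\Xi\,|\,\F_t]=\E[\Xi\,|\,\F_0]+\int_0^te^{-\delta t'}\chi_{t'}\cdot dW_{t'}+M^\perp_t,
\]
where $M^\perp$ is a martingale orthogonal to $W$. The process $\chi$ is the exposure of future growth opportunities to traded risk.

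\begin{thm}[First-order correction]\label{thm:expansion}
Consider an It\^o market. Let $U\in\UU_1$ be differentiable near $1$ and twice differentiable at $1$, and put $\alpha:=1+U''(1)/U'(1)$. Along a sequence of rules with $\rho\to0$, let $v$ be the exposure of an $\eta$-optimal strategy, where $\eta=o(\rho)$. Set
\[
v^*_t:=\Pi_t\big(\xi_t+\alpha\rho\,\hat v_t+\alpha\eps\,\chi_t\big).
\]
Then, for every $T>0$,
\[
\frac1{\rho^2}\int_0^T\Big(|v_t-v_t^*|^2+|g_t(v_t)-g_t(v_t^*)|\Big)dt\longrightarrow0\quad\text{in probability}.
\]
\end{thm}

The results so far concern bounded time intervals. Over the whole horizon the ratio can drift far from $1$, so we need regularity of $U$ at every level.

\begin{Assumption}\label{ass:global}
$U\in C^2(0,\infty)$ and $U'>0$. There are $\kappa\geq1$ and $a\in(0,1)$ such that
\[
|yU''(y)|\leq\kappa U'(y),\qquad U'(ty)\leq\kappa t^{a-1}U'(y),\qquad y>0,\ t\geq1 .
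\]
\end{Assumption}

Any $C^2$ function with positive derivative that is of power type near $0$ and near $\infty$, with exponents below one, satisfies this assumption.

\begin{thm}[Long-run growth]\label{thm:longrun}
Consider an It\^o market and let Assumption \ref{ass:global} hold. Fix $\lambda>0$ and take $\gamma=1-\lambda\sqrt\tau$. There are $\tau_0,C>0$, depending only on $\kappa,a,\lambda,\delta$ and the bounds on $r$ and $\xi$, such that for $\tau\leq\tau_0$ the value $V$ is finite and every optimal $X$ satisfies
\[
-C\tau\leq\liminf_{t\to\infty}\frac1t\log\frac{X_t}{\hat X_t}\leq\limsup_{t\to\infty}\frac1t\log\frac{X_t}{\hat X_t}\leq0\qquad\text{a.s.}
\]
In the Black--Scholes market an optimal $X$ exists for every $\tau\leq\tau_0$.
\end{thm}

We do not claim that optimal strategies exist in every It\^o market.

\subsection{Quantitative Properties and Optimal Periodicity}

In the Black--Scholes market $\chi=0$ and the constraint is a cone. For small $\rho$, the strategy in Theorem \ref{thm:expansion} therefore satisfies
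\[
v^*=(1+\alpha\rho)\,\hat v,\qquad \hat g-g(v^*)=\tfrac12\alpha^2|\hat v|^2\Big(1-\gamma+\frac{\delta\tau}{1-\gamma}\Big)^2 .
\]
The utility and the market enter this loss only through the factor $\alpha^2|\hat v|^2$. For given $\tau$, the remaining factor is minimized by
\[
\gamma=1-\sqrt{\delta\tau}.
\]

For power utility, this square-root rule is asymptotically best among all $\gamma\in(0,1]$ and over the whole horizon. Let $U(y)=y^\alpha/\alpha$ with $\alpha<1$ and $\alpha\neq0$, and put $\zeta(y):=ry+y|\hat v|^2/(2(1-y))$. Let $X^*$ be the optimal wealth process of \cite{WYY23}, and define its long-run growth loss by
\[
\mathcal L(\gamma,\tau):=\lim_{i\to\infty}\frac1{T_i}\log\frac{\hat X_{T_i}}{X^*_{T_i}} .
\]
If each evaluation reduces the owner's log wealth by $c$, the owner's total loss of growth is $\mathcal L+c/\tau$.

\begin{prop}\label{prop:power}
Consider the Black--Scholes market and the power utility above, with $\delta>\max\{\zeta(\alpha),0\}$. The limit $\mathcal L$ exists almost surely and is deterministic.
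\begin{itemize}
\item[(i)] As $\tau\to0$, $\inf_{\gamma\in(0,1]}\mathcal L(\gamma,\tau)\sim2\alpha^2|\hat v|^2\delta\tau$. A choice of $\gamma$ attains this value asymptotically if and only if $1-\gamma\sim\sqrt{\delta\tau}$.
\item[(ii)] There is $\tau_1>0$ such that, as $c\downarrow0$,
\[
\inf_{\gamma\in(0,1],\,\tau\leq\tau_1}\big\{\mathcal L(\gamma,\tau)+c/\tau\big\}\sim2|\alpha||\hat v|\sqrt{2\delta c}.
\]
A rule with $\tau\leq\tau_1$ attains this value asymptotically if and only if
\[
\tau\sim\frac{1}{|\alpha||\hat v|}\sqrt{\frac{c}{2\delta}}\qquad\text{and}\qquad1-\gamma\sim\sqrt{\delta\tau}.
\]
\end{itemize}
\end{prop}

Part (i) shows that the order $\tau$ in Theorem \ref{thm:longrun} cannot be improved by any choice of $\gamma$. Part (ii) addresses the question of costly evaluation in \cite{WYY23}, for small costs and with the owner's growth rate as the criterion. Optimality here is within the family of ratio type rules.

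\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $c$ and $C$ denote positive constants that do not depend on $\gamma$, $\tau$ or the strategy. Put $\beta=e^{-\delta\tau}$. For a sequence $Z=(Z_i)_{i\geq1}$ of random variables, write
\[
\av{Z}:=(1-\beta)\sum_{i\geq1}\beta^{i-1}\E[Z_i].
\]
This is the expectation under a probability measure on $\Omega\times\mathbb N$, whose $L^p$ norms we denote by $\|\cdot\|_p$. For $X\in\mathcal X$ let
\[
N:=X/\hat X,\qquad m_i:=\log N_{T_{i-1}},\qquad \ell_i:=\log\frac{N_{T_i}}{N_{T_{i-1}}},\qquad z_i:=\log\frac{X_{T_i}}{X_{T_{i-1}}^\gamma},
\]
and let $\hat z_i$ be the value of $z_i$ for $X=\hat X$. Then
\begin{equation}\label{basic}
z=\hat z+\eps m+\ell,\qquad \E[e^{\ell_i}|\F_{T_{i-1}}]\leq1,\qquad \av{e^m}\leq1,\qquad\av{e^{\eps m+\ell}}\leq1 .
\end{equation}

\subsection{Proofs in Section \ref{sec:general}}

For $0<\eps\leq1/2$ we measure the loss of a strategy by
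\[
L_j:=\E\big[(1-N_{T_j}^\eps)/\eps\big],\qquad G:=\av{(1-e^{\eps m})/\eps}=\av{L_{i-1}} .
\]
Since $N^\eps$ is a supermartingale, $0=L_0\leq L_1\leq\dots\leq1/\eps$. The quotient $(e^{\eps y}-1)/\eps$ is nondecreasing in $\eps$, so the function $\phi(y):=e^y-1-(e^{\eps y}-1)/\eps$ satisfies
\begin{equation}\label{phi}
(e^{y/2}-1)^2\leq\phi(y)\leq e^y-1-y .
\end{equation}

\begin{lem}\label{lem:loss}
Let Assumption \ref{ass:market} hold and $0<\eps\leq1/2$. Then
\begin{equation}\label{lossid}
G=\av{\phi(m)}+\av{1-e^m}\geq\av{\phi(m)},\qquad \av{e^{\eps m}\phi(\ell)}\leq(e^{\delta\tau}-1)G .
\end{equation}
For every stopping time $\nu\leq T_j$,
\begin{equation}\label{maximal}
\E\big[(\sqrt{N_\nu}-1)^2\big]+\E[1-N_\nu]\leq L_j\leq e^{\delta T_j}G ,
\end{equation}
and both terms on the left are nonnegative. Finally, for each $b>0$ and all small $s$,
\begin{equation}\label{zhat}
\av{\cosh(b\hat z)-1}\leq Cs^2 .
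\end{equation}
\end{lem}

\begin{proof}
The identity in \eqref{lossid} is the definition of $\phi$. By \eqref{basic},
\[
L_i-L_{i-1}=\E\big[e^{\eps m_i}(\phi(\ell_i)+1-e^{\ell_i})\big]\geq\E[e^{\eps m_i}\phi(\ell_i)],
\]
and $\av{L_i}=G/\beta$. This proves \eqref{lossid}.

The left side of \eqref{maximal} equals $2\E[1-\sqrt{N_\nu}]\leq2\E[1-\sqrt{N_{T_j}}]\leq L_j$. Monotonicity of $(L_j)$ gives $G\geq\beta^jL_j$.

For \eqref{zhat}, Jensen's inequality gives $b_1>0$ with $\E[\cosh(b_1\log\hat X_t)]\leq Ce^{\delta t/2}$. Use the convexity of $\cosh$ and the bound $\cosh(\lambda y)-1\leq\lambda^2\cosh y$ for $0\leq\lambda\leq1$. For $2b\eps\leq b_1$ this yields
\[
\cosh(b\hat z_i)-1\leq\Big[\cosh\big(2b\log(\hat X_{T_i}/\hat X_{T_{i-1}})\big)-1\Big]+(2b\eps/b_1)^2\cosh(b_1\log\hat X_{T_{i-1}}).
\]
The two terms have averages at most $C\tau$ and $C\eps^2$.
\end{proof}

If $U\in\UU_1$, the function $u$ in \eqref{normal} is nondecreasing, and there are constants $a\in(0,1)$, $b\geq a/(1-a)$, $C_0>0$ and $h\in(0,1/5]$ such that
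\begin{equation}\label{ucond}
-C_0e^{b|y|}\leq u(y)\leq C_0e^{ay}\quad(y\in\mathbb R),\qquad |f(y)|\leq|y|/4\quad(|y|\leq5h).
\end{equation}
The next lemma uses only these properties of $u$. In particular, $u$ may be $\F_0$-measurably random, provided that the constants are deterministic.

Young's inequality gives $e^{az}\leq e^{\eps m+\ell}+e^{b|\hat z|}$, and hence
\begin{equation}\label{young}
u(z)_++|u(\hat z)|\leq C\big(e^{\eps m+\ell}+e^{b|\hat z|}\big).
\end{equation}
By \eqref{basic} and \eqref{zhat}, both $V$ and $J(\hat X)$ are therefore finite for small $s$, and
\begin{equation}\label{Delta}
\Delta(X):=\av{u(z)-u(\hat z)}=\frac{e^{\delta\tau}-1}{U'(1)}\big(J(X)-J(\hat X)\big).
\end{equation}
Define
\begin{align*}
A&:=\{|\hat z|\leq h,\ |\ell|\leq h,\ |\eps m|\leq3h\},&
A'&:=\{|\hat z|\leq h,\ \eps m<-3h,\ \eps m+\ell\leq-2h\},\\
d&:=(\ell+\eps m\one_{\{m\geq-4\}})\one_A,&
d'&:=\eps m\one_{\{m<-4\}}\one_A,\\
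\mathcal E&:=\big(f(z)-f(\hat z)-\tfrac12|d'|\big)\one_A,&
\mathcal T&:=\av{e^{b|\hat z|}\one_{\{|\hat z|>h\}}}.
\end{align*}
On $A$ we have $z=\hat z+d+d'$. Let $B$ be the complement of $A\cup A'$. Put $\psi(y):=y$ for $y\geq-4$ and $\psi(y):=\max\{y/2,-h/\eps\}$ for $y<-4$.

\begin{lem}\label{lem:main}
Let Assumption \ref{ass:market} hold, and let $u$ be nondecreasing and satisfy \eqref{ucond}. For $\eps>0$, small $s$ and every $X\in\mathcal X$,
\begin{equation}\label{main}
\Delta(X)\leq\eps\av{\psi(m)}+\av{\mathcal E}+C(s^2G+\mathcal T),
\end{equation}
and
\begin{equation}\label{aux}
\av{\psi(m)}\leq-\tfrac h2G,\qquad \av{d^2}\leq Cs^2G,\qquad \av{\one_B}\leq C(s^2G+\mathcal T).
\end{equation}
\end{lem}

\begin{proof}
We may assume $\eps\leq h/2$. The set $B$ is covered by
\begin{gather*}
B_1=\{|\ell|>h,\ \max(\eps m,\eps m+\ell)\geq-3h\},\qquad B_2=\{|\ell|\leq h,\ \eps m>3h\},\\
B_3=\{|\hat z|>h,\ \eps m+\ell\leq4h\}.
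\end{gather*}
Indeed, outside $B_1\cup B_2$ either $|\ell|\leq h$ and $\eps m\leq3h$, or both $\eps m$ and $\eps m+\ell$ are below $-3h$. Such a point lies in $B_3$ if $|\hat z|>h$, and in $A\cup A'$ otherwise.

By \eqref{phi}, $\phi(y)\geq c(1+e^y)$ for $|y|>h$. On $B_1$ this gives $1+e^{\eps m+\ell}\leq Ce^{\eps m}\phi(\ell)$. On $B_2$ it gives $\phi(m)\geq ce^{\eps m}e^{3h/(2\eps)}$, so $1+e^{\eps m+\ell}\leq C\eps^2\phi(m)$. On $B_3$ the quantity $1+e^{\eps m+\ell}$ is bounded. Put $Y:=1+e^{\eps m+\ell}+e^{b|\hat z|}$. Since $e^{b|\hat z|}\leq e^{bh}+e^{b|\hat z|}\one_{\{|\hat z|>h\}}$, we obtain from \eqref{lossid}
\begin{equation}\label{bad}
\av{Y\one_B}\leq C(s^2G+\mathcal T).
\end{equation}

We claim that, pointwise,
\begin{equation}\label{pathwise}
u(z)-u(\hat z)\leq\eps\psi(m)+(e^\ell-1)\one_{\{|\eps m|\leq3h\}}+\mathcal E+CY\one_B .
\end{equation}
On $A$, the left side equals $(\eps m+\frac12|d'|)+\ell+\mathcal E$. Here $\eps m+\frac12|d'|\leq\eps\psi(m)$ and $\ell\leq e^\ell-1$. On $A'$, the right side equals $-h$, while monotonicity and \eqref{ucond} give
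\[
u(z)-u(\hat z)\leq u(\hat z-2h)-u(\hat z)\leq-2h+\tfrac34h+\tfrac14h=-h .
\]
On $B$, use \eqref{young} and note that each of the first two terms on the right is at least $-1$. This proves \eqref{pathwise}. Its second term has nonpositive average, because $m_i$ is $\F_{T_{i-1}}$-measurable. Together with \eqref{bad}, this gives \eqref{main}.

Next we check that $e^y-1-\psi(y)\geq\frac h2\phi(y)$ for all $y$. For $y\geq-4$ this follows from \eqref{phi}. For $y<-4$ we have $\phi(y)\leq\min\{|y|,1/\eps\}$ and $-\psi(y)\geq2$, so
\[
e^y-1-\psi(y)\geq\tfrac12\min\{|y|/2,h/\eps\}\geq\tfrac h2\phi(y).
\]
Hence $-\av{\psi(m)}\geq\frac h2\av{\phi(m)}+\av{1-e^m}\geq\frac h2G$.

Finally, $y^2\leq C\phi(y)$ for $y\geq-4$, so $d^2\leq Ce^{\eps m}\phi(\ell)+C\eps^2\phi(m)$. The last two bounds in \eqref{aux} now follow from \eqref{lossid} and \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
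Since $s\leq\Lambda$, the lemmas apply when $c_0$ is small. On $A$ put $y=\hat z+d$, so that $z=y+d'$ and $|z|\leq5h\leq1$. If $|d'|\geq|y|$, then $|f(z)|\leq|z|/4\leq|d'|/2$. Otherwise $|z|\leq2|y|$, and $|f(z)|\leq\omega(s)(1+4y^2/s^2)$. In both cases
\[
\mathcal E\leq C\omega(s)\big(1+(\hat z^2+d^2)/s^2\big).
\]
By \eqref{zhat}, $\av{\hat z^2}+\mathcal T\leq Cs^2$. If $X$ is $\eta$-optimal, then $J(X)\geq J(\hat X)-\eta$. Thus \eqref{Delta} and Lemma \ref{lem:main} give
\[
-C\eta\tau\leq\Delta(X)\leq-\tfrac h2\eps G+C\eps\Lambda(1+G).
\]
For small $c_0$ it follows that
\begin{equation}\label{Gbound}
G\leq C(\Lambda+\eta\tau/\eps).
\end{equation}
Apply \eqref{maximal} with $j=\lceil T/\tau\rceil$ and $\nu=T\wedge\inf\{t:|\sqrt{N_t}-1|>\lambda\}$, and use Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
\emph{Sufficiency.} Let $U\in\UU_1$. For each $\lambda>0$ there is $C_\lambda$ such that $|f(y)|\leq\lambda|y|+C_\lambda y^2$ on $[-1,1]$. Hence $\omega(s)\leq\lambda s+C_\lambda s^2$, and so $\omega(s)=o(s)$. The condition in (i) says that $s\to0$ and $s=O(\eps)$, which implies $\Lambda\to0$. If $U\in\UU_p$, then $\omega(s)=O(s^p)$. The condition in (ii) is equivalent to $s^p/\eps\to0$, so again $\Lambda\to0$. As $\tau/\eps\leq\Lambda/\delta$, Theorem \ref{thm:bound} gives \eqref{ucp}.

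\emph{Necessity and (iii).} Consider a Black--Scholes market with $x=1$. Let $F$ be a convex nondecreasing function on $[0,\infty)$ of polynomial growth, with $F(0)=0$. Put
\[
u(y)=y-F(y_-),\qquad U=u\circ\log .
\]
Then $U$ is concave and increasing and satisfies Assumption \ref{ass:utility}, and $J(X)=\av{u(z)}/(e^{\delta\tau}-1)$. By \eqref{basic},
\[
\av{z}\leq\av{\hat z}+\av{e^{\eps m+\ell}-1}\leq\hat g\,(\tau+\eps/\delta).
\]
The bank account gives $z\geq0$. Hence $0\leq V<\infty$, and $1$-optimal processes exist and satisfy $J\geq-1$.

Suppose that $(X^k)$ satisfies \eqref{ucp}, and drop the index $k$. For $1\leq T_{i-1}<T_i\leq2$, the variable $\hat z_i$ is Gaussian with mean at most $Cs$ and variance at least $cs^2$. So $\PP(\hat z_i\leq-2s)\geq c$. Moreover, by \eqref{basic} and the boundedness of $s$,
\[
cs^2\sum_{T_i\leq2}\PP\big(|\ell_i|>\tfrac s2,\ |m_i|\leq\tfrac12\big)
\leq\sum_{T_i\leq2}\E\big[e^{m_i/2}(e^{\ell_i/2}-1)^2\big]\leq2\E\big[1-\sqrt{N_2}\big]\longrightarrow0 .
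\]
We have $1-\beta\leq s^2$ and $\PP(\max_{T_i\leq2}|m_i|>\frac12)\to0$. Therefore the set $\{T_i\leq2,\ |\eps m_i+\ell_i|>s\}$ has vanishing measure under $\av{\cdot}$. It follows that $\av{\one_{\{z\leq-s\}}}\geq c$ for large $k$, and
\begin{equation}\label{negative}
J(X^k)\leq\frac{C(\tau+\eps)-cF(s)}{e^{\delta\tau}-1},
\end{equation}
where $c$ and $C$ depend only on $\delta$ and the market. It remains to choose $F$ so that the right side is below $-1$ along a subsequence.

If the condition in (ii) fails, then $\eps=O(s^p)$ along a subsequence. Also $\tau=O(s^p)$. So $F(y)=\kappa y^p$ works for large $\kappa$, and then $U\in\UU_p\cap C^1$. Since $\eps\leq s$ always holds, $F(y)=\kappa y$ with large $\kappa$ works for every sequence of rules. This is the example with a kink.

Suppose that the condition in (i) fails. If $\eps_k\not\to0$, use the example with $p=2$. Otherwise $\lambda_k:=\sqrt{(\tau_k+\eps_k)/s_k}$ tends to zero along a subsequence, and we may assume $\sum_k\lambda_k<\infty$. Put
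\[
F(y):=\sum_k\lambda_k\frac{y^2}{y+s_k}.
\]
Each fraction is convex, with derivative in $[0,1]$ vanishing at $0$. So $F$ is $C^1$ with $F'(0)=0$, and $U\in\UU_1\cap C^1$. Since $F(s_k)\geq(\tau_k+\eps_k)/(2\lambda_k)$, the right side of \eqref{negative} tends to $-\infty$.
\end{proof}

\subsection{Proofs in Section \ref{sec:smooth}}

In an It\^o market, write
\[
\log N_t=\int_0^t(v-\hat v)\cdot dW-D_t,\qquad dD_t=\big(\hat g_t-g_t(v_t)\big)dt,\quad D_0=0 .
\]
Let $\nu:=\inf\{t:|\log N_t|\geq1\}$ and $\bar D_t:=D_{t\wedge\nu}$. Localization gives $\E[\bar D_t]=-\E[\log N_{t\wedge\nu}]$. For $|\log y|\leq1$ we have $-\log y\leq C(\sqrt y-1)^2+1-y$. Thus \eqref{strong} and \eqref{maximal} imply
\begin{equation}\label{stopped}
\PP(\nu\leq T_j)+\E[\bar D_{T_j}]+\E\int_0^{T_j\wedge\nu}|v_t-\hat v_t|^2dt\leq CL_j .
\end{equation}

For strategies with $|v|\leq C$, the Burkholder--Davis--Gundy inequality and the exponential supermartingale bound give, for each fixed $p$ and small $s$,
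\begin{equation}\label{moments}
\|z\|_p\leq Cs,\qquad \av{e^{2b|z|}}\leq C .
\end{equation}
This applies to $\hat z$. The Cauchy--Schwarz and Markov inequalities then give $\mathcal T\leq Cs^4$. We will repeatedly use $s^2=\eps\rho$.

\begin{lem}\label{lem:smooth}
In an It\^o market, let $u$ be as in Lemma \ref{lem:main}, and suppose that $|f'(y)|\leq|y|/(10h)$ for $|y|\leq5h$. Then $\mathcal E\leq f(\hat z+d)-f(\hat z)$. For small $\rho$, the inequality $\Delta(X)\geq-\eps\rho^2$ implies $G\leq C\rho^2$. The constants depend only on $x$, $\delta$, the constants in \eqref{ucond} and the bounds on $r$ and $\xi$.
\end{lem}

\begin{proof}
On $A$ the points $\hat z$, $\hat z+d$ and $z$ lie in $[-5h,5h]$, where $|f'|\leq\frac12$. So $f(z)-f(\hat z+d)\leq\frac12|d'|$. Off $A$ both $\mathcal E$ and $d$ vanish. This proves the first claim, and shows that $\mathcal E\leq C(|\hat z|+|d|)|d|$. By Lemma \ref{lem:main},
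\[
-\eps\rho^2\leq-\tfrac h2\eps G+C\eps\rho(\sqrt G+G)+C\eps^2\rho^2 ,
\]
which gives $G\leq C\rho^2$ for small $\rho$.
\end{proof}

For a process $Z$ put $(\So Z)_i:=\eps Z_{T_{i-1}}+Z_{T_i}-Z_{T_{i-1}}$, so that $z=\So\log X$. Let $w_t:=\beta^{\lceil t/\tau\rceil}$, and note that $0\leq e^{-\delta t}-w_t\leq\delta\tau e^{-\delta t}$. If $Z_0=0$ and $\E\int w\,|dZ|<\infty$, Fubini's theorem gives
\begin{equation}\label{fubini}
\av{Z_{T_{i-1}}}=\E\int_0^\infty w_t\,dZ_t,\qquad \av{Z_{T_i}-Z_{T_{i-1}}}=(e^{\delta\tau}-1)\,\E\int_0^\infty w_t\,dZ_t .
\end{equation}

\begin{lem}\label{lem:cov}
We have $\E\int_0^\infty e^{-\delta t}|\chi_t|^2dt<\infty$. Let $\rho\to0$, let $\theta$ be predictable with $\E\int_0^\infty e^{-\delta t}|\theta_t|^2dt=O(\rho^2)$, and put $M=\int\theta\cdot dW$. Then $\|\So M\|_2=O(s\rho)$ and
\[
\av{\hat z\,\So M}=\eps\,\E\int_0^\infty e^{-\delta t}(\rho\hat v_t+\eps\chi_t)\cdot\theta_t\,dt+o(\eps\rho^2).
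\]
\end{lem}

\begin{proof}
Since $\hat g$ is bounded,
\[
\E\int_T^\infty e^{-2\delta t}|\chi_t|^2dt\leq\E\big[(\Xi-\E[\Xi|\F_T])^2\big]\leq Ce^{-2\delta T}.
\]
Hence $\E\int_T^{T+1}|\chi_t|^2dt\leq C$ for all $T$, which proves the first claim. The It\^o isometry and \eqref{fubini} give
\[
\|\So M\|_2^2=(\eps^2+e^{\delta\tau}-1)\,\E\int_0^\infty w_t|\theta_t|^2dt=O(s^2\rho^2).
\]

Write $\hat z=\eps\log x+\So\hat M+\So\Gamma$, where $\hat M=\int\hat v\cdot dW$ and $\Gamma=\int\hat g\,dt$. The constant contributes nothing, since $\av{\So M}=0$. As above,
\[
\av{\So\hat M\,\So M}=(\eps^2+e^{\delta\tau}-1)\,\E\int_0^\infty w_t\,\hat v_t\cdot\theta_t\,dt
=s^2\,\E\int_0^\infty e^{-\delta t}\hat v_t\cdot\theta_t\,dt+O(\tau s^2\rho).
\]
We have $|\Gamma_{T_i}-\Gamma_{T_{i-1}}|\leq C\tau$, $\E[\Gamma_TM_T]=\E\int_0^TM_t\hat g_t\,dt$ and $\E\int_0^\infty e^{-\delta t}|M_t|\,dt=O(\rho)$. Therefore
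\[
\av{\So\Gamma\,\So M}=\eps^2\av{\Gamma_{T_{i-1}}M_{T_{i-1}}}+O(\tau s\rho)=\eps^2\,\E\int_0^\infty e^{-\delta t}M_t\hat g_t\,dt+O(\tau s\rho).
\]
Finally,
\[
\E\int_0^\infty e^{-\delta t}M_{t\wedge T}\,\hat g_t\,dt=\E[M_T\Xi]=\E\int_0^Te^{-\delta t}\chi_t\cdot\theta_t\,dt,
\]
and we let $T\to\infty$ by dominated convergence. All the errors are $O(s^3\rho)=o(\eps\rho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
Here $f'(y)=\alpha y+o(y)$, so Lemma \ref{lem:smooth} applies after $h$ is reduced. Since $\eta\tau=o(\eps\rho^2)$, it gives $G=O(\rho^2)$, and hence $\|d\|_2=O(s\rho)$. For each $\lambda>0$ there is $C_\lambda$ such that
\begin{equation}\label{taylor}
|f(y+y')-f(y)-\alpha yy'|\leq\lambda|yy'|+C_\lambda\big(y^2|y'|+|y'|^2\big)\qquad\text{if }|y|,|y+y'|\leq5h .
\end{equation}
Put $q:=\alpha(\rho\hat v+\eps\chi)$ and $Q_t(v):=g_t(v)-\hat g_t+q_t\cdot(v-\hat v_t)$. The point $v_t^*$ maximizes $Q_t$ over $\sigma_t^{\mathsf T}K$. Projections are $1$-Lipschitz and $Q(\hat v)=0$, so
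\begin{equation}\label{Qfacts}
\begin{gathered}
|v^*-\hat v|\leq|q|,\qquad 0\leq Q(v^*)\leq|q|^2,\qquad0\leq\hat g-g(v^*)\leq|q|^2,\\
Q(v^*)-Q(v)\geq\tfrac12|v-v^*|^2 .
\end{gathered}
\end{equation}

\emph{Step 1: an upper bound for $\Delta(X)$.} Let $\Phi(y)=\log y$ for $y\geq1/e$, and $\Phi(y)=ey-2$ for $y<1/e$. This function is concave and increasing, so $\Phi(N)$ is a supermartingale. Also $\psi(m)\leq\Phi(e^m)$ when $\eps\leq h/2$. Hence
\[
\E[\psi(m_i)]\leq\E[\Phi(N_{T_{i-1}\wedge\nu})]=-\E[\bar D_{T_{i-1}}].
\]
By \eqref{stopped}, $\av{\bar D_{T_{i-1}}}=O(\rho^2)$. So \eqref{fubini} gives
\[
\av{\psi(m)}\leq\E\int_0^\nu e^{-\delta t}\big(g_t(v_t)-\hat g_t\big)dt+o(\rho^2).
\]
By Lemma \ref{lem:smooth}, \eqref{moments} and \eqref{taylor}, we have $\av{\mathcal E}\leq\alpha\av{\hat zd}+o(\eps\rho^2)$.

Let $\theta=(v-\hat v)\one_{[0,\nu]}$ and $M=\int\theta\cdot dW$. By \eqref{stopped} and \eqref{fubini}, Lemma \ref{lem:cov} applies, and so $\|d-\So M\|_2=O(s\rho)$. On $A\cap\{\nu>T_i\}$ we have $d-\So M=-\So\bar D$, and $\|\So\bar D\|_1=O(\eps\rho^2)$. The complement of this set is contained in $B\cup\{\nu\leq T_i\}$, whose measure tends to zero by \eqref{aux} and \eqref{stopped}. Therefore $\|d-\So M\|_1=o(s\rho)$. By H\"older's inequality,
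\[
|\av{\hat z(d-\So M)}|\leq\|\hat z\|_4\,\|d-\So M\|_1^{1/2}\,\|d-\So M\|_2^{1/2}=o(\eps\rho^2).
\]
The last term in \eqref{main} is also $o(\eps\rho^2)$. Combining these estimates with Lemma \ref{lem:cov}, we obtain
\begin{equation}\label{upper}
\Delta(X)/\eps\leq\E\int_0^\nu e^{-\delta t}Q_t(v_t)\,dt+o(\rho^2).
\end{equation}

\emph{Step 2: a competitor.} Fix $j\geq1$. Let $X^j$ use the exposure $v^*$ when $|\chi|\leq j$, and $\hat v$ otherwise. In this step $z$ and $D$ refer to $X^j$, and constants may depend on $j$. By \eqref{Qfacts}, the deviation $\theta$ of this exposure from $\hat v$ satisfies $|\theta|\leq C\rho$, and $0\leq dD/dt\leq C\rho^2$. With $M=\int\theta\cdot dW$,
\[
z-\hat z=\So M-\So D,\qquad\|\So M\|_2=O(s\rho),\qquad\|\So D\|_2=O(\eps\rho^2).
\]
Apply \eqref{taylor} on $\{|z|\leq h,\ |\hat z|\leq h\}$. By \eqref{ucond} and \eqref{moments}, the complement contributes $O(s^4)$. Thus
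\[
\Delta(X^j)=-\av{\So D}+\alpha\av{\hat z\,\So M}+o(\eps\rho^2).
\]
Since $\tau=o(\eps)$, \eqref{fubini} and Lemma \ref{lem:cov} give
\begin{equation}\label{lower}
\Delta(X^j)/\eps=\E\int_0^\infty e^{-\delta t}Q_t(v_t^*)\one_{\{|\chi_t|\leq j\}}\,dt+o(\rho^2).
\end{equation}

\emph{Step 3: comparison.} By $\eta$-optimality, $\Delta(X)\geq\Delta(X^j)-o(\eps\rho^2)$. Using \eqref{upper}, \eqref{lower} and $0\leq Q(v^*)\leq|q|^2$, we find
\[
\limsup\frac1{\rho^2}\,\E\int_0^\nu e^{-\delta t}\big(Q_t(v_t^*)-Q_t(v_t)\big)dt\leq C\,\E\int_0^\infty e^{-\delta t}(1+|\chi_t|^2)\one_{\{|\chi_t|>j\}}dt,
\]
with $C$ independent of $j$. The right side tends to zero as $j\to\infty$. The theorem now follows from the last inequality in \eqref{Qfacts}, the bound
\[
|g(v)-g(v^*)|\leq Q(v^*)-Q(v)+|q|\,|v-v^*|,
\]
and the fact that $\PP(\nu\leq T)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:longrun}]
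Here $\eps^2$, $s^2$ and $\rho^2$ are constant multiples of $\tau$. The upper bound in the theorem holds because the positive supermartingale $N$ is almost surely bounded.

\emph{Step 1: a bound at every date.} For $l\in\mathbb R$ let
\[
u_l(y):=\frac{U(e^{l+y})-U(e^l)}{e^lU'(e^l)},\qquad\kappa':=\kappa+1 .
\]
Then $u_l(0)=0$ and $u_l'(0)=1$. Assumption \ref{ass:global} gives
\begin{equation}\label{ul}
|u_l''|\leq\kappa'u_l',\qquad u_l'(y+y')\leq\kappa e^{ay'}u_l'(y)\quad\text{for }y'\geq0 .
\end{equation}
In particular $e^{-\kappa'|y|}\leq u_l'(y)\leq e^{\kappa'|y|}$ and $u_l'\leq1+\kappa'|u_l|$. So $u_l$ satisfies the hypotheses of Lemma \ref{lem:smooth}, with constants that do not depend on $l$. Taking $l=\eps\log x$ and applying \eqref{young} to $X/x$ shows that $V$ is finite for small $\tau$, whatever the value of $x$.

Let $X$ be optimal and fix $j\geq0$. Write $\E_j$ for conditional expectation given $\F_{T_j}$. We apply our notation to the restarted processes $X_{T_j+\cdot}/X_{T_j}$ and $\hat X_{T_j+\cdot}/\hat X_{T_j}$, with $u=u_l$ and $l=\eps\log X_{T_j}$. The logarithm of the original ratio at $T_{j+i}$ is then $l+z_i$. Let $\av{\cdot}_j$ and $G_j$ be the restarted versions of $\av{\cdot}$ and $G$, with $\E_j$ in place of $\E$.

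On any event in $\F_{T_j}$ where $l$ is bounded, the manager could switch to $\hat v$ for good at time $T_j$. Optimality therefore implies
\begin{equation}\label{condopt}
\av{u(z)-u(\hat z)}_j\geq0\quad\text{a.s.}
\end{equation}
For every $H\in\F_{T_j}$ of positive probability, the restarted market is an It\^o market under $\PP(\cdot|H)$, with initial wealth $1$ and the same bounds. Lemma \ref{lem:smooth} gives $\E[G_j|H]\leq C\rho^2$. Hence
\begin{equation}\label{Gj}
0\leq G_j\leq C\tau\quad\text{a.s., for all }j .
\end{equation}
Moreover, \eqref{young} and \eqref{condopt} give $\av{|u(z)|}_j\leq C$, and so
\begin{equation}\label{marginal}
\av{u'(z)}_j\leq C .
\end{equation}

\emph{Step 2: the left tail.} In Steps 2 and 3, write $\ell=\log(N_{T_{j+1}}/N_{T_j})$. Take $H\in\F_{T_j}$ on which $l$ is bounded, and $p\in(0,\frac12)$. On $H$, move a fraction $p$ of the wealth into $\hat X$ at time $T_j$, and resume the exposure $v$ at time $T_{j+1}$. This is allowed because $K$ is convex. It adds
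\[
\log(1-p+pe^{-\ell})\geq-2p
\]
to $z_1$, and $\eps$ times this amount to each later $z_i$. The resulting change in $u(z_i)$, divided by $p$, is at least $-Cu'(z_i)$. By \eqref{marginal} we may apply Fatou's lemma as $p\downarrow0$. Optimality gives
\[
\E_j[\Theta e^{-\ell}]\leq\E_j[\Theta]\leq C/\tau,\qquad \Theta:=u'(z_1)+\eps\sum_{i\geq2}\beta^{i-1}u'(z_i).
\]
On $\{\ell\leq0\}$, \eqref{ul} gives $\Theta\geq u'(\hat z_1+\ell)\geq\kappa^{-1}e^{a\ell-\kappa'|\hat z_1|}$. Put $a':=(1-a)/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lefttail}
\E_j[e^{-a'\ell}]\leq C\tau^{-1/2}.
\end{equation}
Since $\eps=\lambda\sqrt\tau$ and $\E_j[e^\ell]\leq1$, it follows that
\begin{equation}\label{tails}
\E_j\big[|\ell|\one_{\{\ell<-1/\eps\}}\big]\leq C\tau^{-1/2}e^{-a'/(2\eps)}\leq C\tau^2,\qquad\E_j[\ell^2]\leq C\tau^{-1/2}.
\end{equation}

\emph{Step 3: summation.} Put
\[
I_j:=\E_j[(1-e^{\eps\ell})/\eps]=\E_j[\phi(\ell)]+\E_j[1-e^\ell],
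\]
a sum of two nonnegative terms. The definition of $G_j$ gives $G_j=\beta I_j+\beta\E_j[e^{\eps\ell}G_{j+1}]$, that is,
\[
I_j=(e^{\delta\tau}-1)G_j+\big(G_j-\E_j[G_{j+1}]\big)+\E_j\big[(1-e^{\eps\ell})G_{j+1}\big].
\]
By \eqref{phi}, $(1-e^{\eps\ell})_+/\eps\leq\phi(\ell)+2\sqrt{\phi(\ell)}$. So by \eqref{Gj} the last term is at most $C\eps\tau(I_j+\sqrt{I_j})\leq\frac12I_j+C\tau^3$ for small $\tau$. Hence
\begin{equation}\label{Ij}
I_j\leq C\tau^2+2\big(G_j-\E_j[G_{j+1}]\big).
\end{equation}

For $y\geq-1/\eps$ we have $e^y-1-y\leq C\phi(y)$. This follows from \eqref{phi} if $y\geq-4$, and from $\phi(y)\geq|y|/2-1\geq|y|/4$ if $-1/\eps\leq y<-4$. Together with \eqref{tails}, it gives $\E_j[-\ell]\leq CI_j+C\tau^2$. Sum this over $j<k$ and use \eqref{Ij}. The martingale differences $G_{j+1}-\E_j[G_{j+1}]$ and $\ell-\E_j[\ell]$ are bounded in $L^2$, uniformly in $j$. By the strong law for martingales,
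\[
\liminf_{k\to\infty}\frac1k\log N_{T_k}\geq-C\tau^2\quad\text{a.s.}
\]
For $t\in[T_j,T_{j+1}]$, the supermartingale property and Jensen's inequality give $(N_t/N_{T_j})^{-a'}\leq\E[e^{-a'\ell}|\F_t]$. By \eqref{lefttail}, Doob's inequality and the Borel--Cantelli lemma, the supremum of the left side over this interval is at most $j^2$ for all large $j$. This proves the lower bound in the theorem.

\emph{Step 4: existence in the Black--Scholes market.} We use the pointwise Lagrangian argument for non-concave utility, as in \cite{Car00}. Constants may now depend on $\tau$. Write $V(x)$ for the value. It is nondecreasing, and $V(x)\leq C(1+x^{a\eps})$ by the bound on $e^{az}$ preceding \eqref{young}. Every $X$ with $J(X)\geq J(\hat X)$ satisfies \eqref{marginal} with $j=0$. Multiplying such an $X$ by $e^t$, with $|t|\leq1$, changes $J$ by at most $C|t|x^\eps U'(x^\eps)$. Hence $V$ is continuous.

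Put $\hat R=\hat X_\tau/x$ and $H_x(R):=U(x^\eps R)+V(xR)$. Conditioning on $\F_\tau$ gives
\begin{equation}\label{dpp}
V(x)\leq\beta\sup\big\{\E[H_x(R)]:R>0\text{ is $\F_\tau$-measurable},\ \E[R/\hat R]\leq1\big\}.
\end{equation}
The function $H_x$ is continuous, strictly increasing and at most $C_x(1+R^a)$. Assumption \ref{ass:global} gives $U'(0+)=\infty$, so for each $y>0$ the function $H_x(R)-yR$ increases near $0$. It therefore has a largest maximizer $R_x(y)\in(0,\infty)$, which is upper semicontinuous in $(x,y)$.

The map $y\mapsto R_x(y)$ is nonincreasing, tends to $\infty$ at $0$ and to $0$ at $\infty$, and is at most $C_x(1+y^{-1/(1-a)})$. Since $\hat R$ is lognormal and has no atoms, $y\mapsto\E[R_x(y/\hat R)/\hat R]$ is continuous and takes the value $1$. Let $y(x)$ be the smallest solution, which is a Borel function of $x$. Then $R^*=R_x(y(x)/\hat R)$ attains the supremum in \eqref{dpp}.

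The return $R^*$ is a nondecreasing function of $\hat R$. So for $t<\tau$ the positive process $X_t=\hat X_t\E[R^*/\hat R|\F_t]$ is a smooth nondecreasing function of $\hat X_t$, and its exposure is a nonnegative multiple of $\hat v$. Since $X/\hat X$ is a martingale and $\hat v\cdot(\xi-\hat v)=0$, the process $X$ is the wealth of this exposure. It involves no short sales.

Repeat the construction in every period. By \eqref{dpp},
\[
V(x)\leq\E\Big[\sum_{i\leq k}\beta^iU\big(X_{T_i}/X_{T_{i-1}}^\gamma\big)\Big]+C\beta^k\,\E\big[1+X_{T_k}^{a\eps}\big].
\]
For small $\tau$ the last term tends to zero, because $X^{a\eps}\leq N^\eps+\hat X^{a\eps/(1-a)}$. Letting $k\to\infty$ gives $J(X)\geq V(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
We use Theorem 3.1 and Proposition 3.4 of \cite{WYY23}. They state that in each period the optimal gross return $R$ is the function of the growth-optimal return $\hat R$ determined by
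\[
R^{\alpha-1}+A^*\eps R^{\alpha\eps-1}=y^*/\hat R,\qquad\E[R/\hat R]=1 .
\]
Here $y^*>0$ is a constant, and the constant $A^*$ lies between
\[
\frac{e^{(r\alpha-\delta)\tau}}{1-e^{-(\delta-r\alpha\eps)\tau}}\qquad\text{and}\qquad\frac{e^{(\zeta(\alpha)-\delta)\tau}}{1-e^{-(\delta-\zeta(\alpha\eps))\tau}}.
\]
Thus $c\leq A^*\tau\leq C$ for $\tau\leq1$ and all $\gamma$, and $A^*\delta\tau\to1$ as $(\eps,\tau)\to0$.

Put $y=\log R$, $\hat y=\log\hat R$ and $\ell=y-\hat y$. The strong law of large numbers gives $\mathcal L=-\E[\ell]/\tau$. The equation for $R$ reads $\ell=\log(e^{\alpha y}+A^*\eps e^{\alpha\eps y})-\log y^*$. Therefore
\[
\frac{d\ell}{d\hat y}=\varsigma(y):=\frac{\alpha\mu(y)}{1-\alpha\mu(y)},\qquad
\mu(y):=\frac{e^{\alpha y}+A^*\eps^2e^{\alpha\eps y}}{e^{\alpha y}+A^*\eps e^{\alpha\eps y}}\in(0,1].
\]
The number $\mu(y)$ is the mean of a variable with values $1$ and $\eps$, and $\mu'(y)$ is $\alpha$ times its variance. So $|\mu'|\leq|\alpha|\mu$. It follows that $|\varsigma|\leq C$ and $|\varsigma'|\leq C|\varsigma|$.

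Let $\ell^0$ be the value of $\ell$ at $\hat y=0$. Since $\ell$ is Lipschitz in $\hat y$ and $\E[e^\ell]=1$, we have $|\ell^0|\leq C\sqrt\tau$. Hence $|y|\leq C(\sqrt\tau+|\hat y|)$, and
\[
\ell-\ell^0=\varsigma(0)\,\hat y\,\exp\big(O(\sqrt\tau+|\hat y|)\big).
\]
The variable $\hat y$ is normal with mean $\hat g\tau$ and variance $|\hat v|^2\tau$. A second-order expansion of $-\E[\ell]=\log\E[e^{\ell-\E[\ell]}]$ now gives, uniformly in $\gamma\in(0,1]$,
\[
\mathcal L(\gamma,\tau)=\tfrac12|\hat v|^2\varsigma(0)^2\big(1+O(\sqrt\tau)\big),\qquad\text{with}\quad\mu(0)=\eps+\frac{\gamma}{1+A^*\eps}.
\]
As $\tau\to0$, the bounds on $A^*$ show that $\mathcal L\to0$ if and only if $\rho\to0$. In that case $\mu(0)\sim\rho$ and $\mathcal L\sim\frac12\alpha^2|\hat v|^2\rho^2$. Since $\rho\geq2\sqrt{\delta\tau}$, with asymptotic equality exactly when $\eps\sim\sqrt{\delta\tau}$, this proves (i).

By (i), we can choose $\tau_1$ so that $\mathcal L\geq\alpha^2|\hat v|^2\delta\tau$ for all $\gamma$ and all $\tau\leq\tau_1$. A total loss that tends to zero with the cost $c$ then forces $\tau\to0$. By (i) again,
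\[
\mathcal L+c/\tau\geq(1-o(1))\big(2\alpha^2|\hat v|^2\delta\tau+c/\tau\big)\geq(1-o(1))\,2|\alpha||\hat v|\sqrt{2\delta c}.
\]
The second inequality is asymptotically an equality exactly when $\tau$ is as stated in (ii). For such $\tau$, the first is asymptotically an equality exactly when $\eps\sim\sqrt{\delta\tau}$. This proves (ii).
\end{proof}

\end{document}
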